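# Analysis of Level Concentration in Hash Tries with Arbitrary Hash Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A cache-trie is a hash trie with an array of shortcuts into one of its levels [1, 2]. It relies on most keys lying on two consecutive levels. For 16-way nodes and fully random hashing, Prokopec [1] showed that the share of keys on the best two levels oscillates with the number of keys, between $0.8745\ldots$ and $0.9746\ldots$.

This report determines how far these figures can be improved by *any* hash family that is chosen without knowing the keys or their number. The results are asymptotic, and the impossibility results assume that the universe exceeds the key set by a large constant factor. Dividing all hash values by one random number raises the worst-case expected share from $0.8745\ldots$ to $0.9417\ldots$, and no family does better. The same family is optimal for every tail probability of the share. No family guarantees more than $0.8745\ldots$ with probability tending to one, and no exactly universal family does so even in expectation. If each of constantly many subtries has its own cache, then $0.9417\ldots$ can be approached with high probability, and it remains optimal. We obtain the corresponding constants for every power-of-two fan-out and every window of at least two levels.

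```
// G maps keys to independent uniform reals in [0, 1).
val sigma = pow(b, uniform(0, 1))   // drawn once per trie

def dilatedHash(key) = digits(G(key) / sigma, b)
def spiralHash(key)  = digits(pow(b, G(key) - 1), b)
```

**Figure 1.** Dilated and Spiral Hashing (base-$b$ digits, most significant first)

## A. Concentration Analysis

This section defines the concentration of a trie, reduces it to a function of the distribution of the hash codes, and analyzes the two constructions in Figure 1. Section B proves that they cannot be improved, which is the main result.

Throughout, the fan-out $b\ge2$ is a power of two, the window consists of $k\ge2$ levels, and $B=b^k$. The setting of [1] is $b=16$, $k=2$. Hidden constants may depend on $b$ and $k$, but never on the hash function.

**Definition A.1 (Concentration).** A *hash function* $h$ maps each key of a universe of size $U$ to a *code*, which is an infinite string of base-$b$ digits. A *hash family* is any distribution over hash functions.

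In a set $S$ of $n\ge2$ keys, the *depth* of a key is the length of the longest prefix that its code shares with the code of another key. Let $Y_d$ be the fraction of keys with depth less than $d$, that is, with a unique $d$-digit prefix. The *concentration* is

$$M(h,S)=\max_{d\ge0}\,(Y_{d+k}-Y_d).$$

Finite codes are padded with zeros. Keys with identical codes have infinite depth, so they belong to no window. The miss test in [1] accepts two consecutive depths. For $k=2$, at least a fraction $1-M$ of the keys therefore lie outside the accepted depths, however the cache level is chosen. The definition describes the standard trie, and does not cover rehashing or giving a key several codes to choose from.

**Definition A.2 (Reference Distribution).** For $y>0$, let

$$g(y)=e^{-y/B}-e^{-y},\qquad \mu(y)=\max_{i\in\mathbb Z}g(yb^i).$$

Let $W=\mu(b^\tau)$, where $\tau$ is uniform in $[0,1)$. We write $\mu_-=\min\mu$, $\bar\mu=E[W]$ and $\mu_+=\max\mu$.

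Since $\mu(by)=\mu(y)$, the variable $\mu(yb^\tau)$ is distributed as $W$ for every $y$.

The function $g$ strictly increases from $0$ to $\mu_+$, and then strictly decreases to $0$. For $0<\theta<\mu_+$, the set $\{g>\theta\}$ is thus an interval $(p,tp)$. Its logarithmic length $\ell(\theta)=\ln t$ decreases continuously from $\infty$ to $0$.

Let $(y_0,by_0)$ be the interval with $t=b$. Then $\mu=g$ on $[y_0,by_0]$, and $\mu_-=g(y_0)$. Also, $g(by)-g(y)$ has the sign of $y_0-y$. The variable $W$ has no atoms, and

$$\Pr[W>\theta]=\frac{\ell(\theta)}{\ln b}\quad(\mu_-\le\theta<\mu_+),\qquad \bar\mu=\frac1{\ln b}\int_{y_0}^{by_0}g(y)\,\frac{dy}{y}.\tag{1}$$

For $b=16$ and $k=2$, we have $y_0\approx2.1447$ and

$$\mu_-=0.8745\ldots,\qquad\bar\mu=0.9417\ldots,\qquad\mu_+=0.9746\ldots$$

The first and last constants are those of [1].

Trie depths have been analyzed in detail for particular models of the codes, including memoryless sources [3, 4], densities [5] and dynamical sources [6]. Those works fix the model, whereas we optimize over all distributions. We know of no earlier bound on the concentration that covers them all. The next definition uses the standard description of depth by prefix probabilities, as presented by Janson [7, Section 3].

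**Definition A.3 (Source).** A *source* $\nu$ is any probability distribution on codes. Draw a code from $\nu$, and let $P_d$ be the $\nu$-probability of its $d$-digit prefix. Define

$$F_d(y)=E\big[e^{-yP_d}\big],\qquad m_\nu(y)=\sup_{d\ge0}\,\big(F_{d+k}(y)-F_d(y)\big).$$

For a hash function $h$, the source $\nu_h$ is the distribution of the code of a uniformly random key.

**Lemma A.4 (Sampling).** *Let $n\ge2$ and $y\in[n-1,n]$.*

1. *For $n$ independent codes from a source $\nu$, we have $E|M-m_\nu(y)|=O(n^{-1/3})$.*
2. *For a fixed $h$ and a uniformly random $n$-element set $S$, we have $E|M(h,S)-m_{\nu_h}(y)|=O(n^{-1/3}+n/U)$.*

*Proof.* In part 1, $E[Y_d]=E[(1-P_d)^{n-1}]$. For $i=n-1$ and $P\in[0,1]$,

$$0\le e^{-iP}-(1-P)^i\le iP^2e^{-iP}\le\frac1i,\qquad 0\le e^{-iP}-e^{-yP}\le Pe^{-iP}\le\frac1i.$$

Hence $E[Y_d]=F_d(y)+O(1/n)$, uniformly in $d$. Replacing one code changes $Y_d$ by at most $2/n$, so the Efron–Stein inequality [8] gives $\operatorname{Var}Y_d\le2/n$.

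Let $J=\lceil n^{1/3}\rceil$, and group the depths by the value of $\lfloor J\cdot E[Y_d]\rfloor$. Since $Y_d$ is nondecreasing in $d$, it lies between the first and the last variable of its group. For an infinite group, the limit serves as the last variable. There are at most $2J+2$ such variables, so

$$E\Big[\sup_d|Y_d-E[Y_d]|\Big]\le\frac1J+\sqrt{\frac{2(2J+2)}n}=O(n^{-1/3}).$$

This proves part 1.

For part 2, draw $n$ independent uniform keys, and replace each repeated draw by a uniformly random unused key. The result is a uniformly random set. The expected number of replacements is at most $n^2/(2U)$, and each changes $M$ by at most $4/n$. ∎

The first construction shifts the oscillation by a random phase. The device is familiar. For example, Pettie and Wang [9] use random offsets to smooth cardinality sketches.

**Definition A.5 (Dilated Hashing).** Let $G$ map the keys to independent uniform reals in $[0,1)$. Let $\sigma=b^\tau$, where $\tau$ is uniform in $[0,1)$ and independent of $G$. The *dilated* code of a key $x$ is the base-$b$ expansion of $G(x)/\sigma$.

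**Theorem A.6 (Dilation).** *Under dilated hashing, every set $S$ of $n$ keys satisfies*

$$E\,|M(h,S)-\mu(n\sigma)|=O(n^{-1/3}).$$

*Consequently, as $n\to\infty$, we have $E[M]\to\bar\mu$ and $\Pr[M>\theta]\to\Pr[W>\theta]$ for every $\theta$.*

*Proof.* Fix $\sigma$. The codes are independent, and their source $\nu$ is uniform on $[0,1/\sigma)$. Every $d$-digit prefix that can occur has probability $\sigma b^{-d}$, except for at most one, which has a smaller probability $\pi$. Therefore

$$0\le F_d(n)-e^{-n\sigma b^{-d}}\le\pi e^{-n\pi}\le1/n.$$

It follows that $F_{d+k}(n)-F_d(n)$ is within $1/n$ of $g(n\sigma b^{-d})$. For $n\ge y_0$, some $d\ge0$ satisfies

$$y_0\le n\sigma b^{-d}<by_0,\tag{2}$$

and this $d$ attains $\mu(n\sigma)$. So $|m_\nu(n)-\mu(n\sigma)|\le1/n$, and Lemma A.4 gives the estimate. Finally, $\mu(n\sigma)$ is distributed as $W$. ∎

With $\sigma=1$, the proof recovers the oscillation in [1]. Dilation thus lowers the worst-case expected fraction of keys outside the window from about $12.5\%$ to about $5.8\%$. By (2), the cache still has $b^d=O(n)$ entries. The gain in expectation does not require full randomness.

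**Corollary A.7.** *For every $\varepsilon>0$ there is a constant $r$ such that, if the values of $G$ are only $r$-wise independent, dilated hashing gives $E[M(h,S)]\ge\bar\mu-\varepsilon$ for every sufficiently large $S$.*

*Proof.* Fix $\sigma$, and take $d$ from (2). With full independence, $E[Y_{d+k}-Y_d]=\mu(n\sigma)+O(1/n)$.

Now condition on $G(x)$ for one key $x$. The events that the other keys share its $d$-digit prefix are $(r-1)$-wise independent, and each has probability at most $by_0/n$. By the Bonferroni inequalities, the probability that none occurs is within $(by_0)^{r-1}/(r-1)!$ of its value under full independence. The same holds for $d+k$. Choose $r$ large, use $M\ge Y_{d+k}-Y_d$, and average over $\sigma$. ∎

A dilated trie can still draw an unlucky phase. This risk disappears if different subtries have different phases and separate caches. To spread the phases, we use the exponential address distribution of Martin's spiral storage [10, 11].

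**Definition A.8 (Split Caches).** Fix $j\ge1$. For a string $c$ of $j$ digits, let $Y_{c,d}$ be the fraction of all keys that have a code starting with $c$ and depth less than $d$. The *split concentration* is

$$M_j(h,S)=\sum_c\,\max_{d\ge j}\,(Y_{c,d+k}-Y_{c,d}).$$

For a source $\nu$, let $F_{c,d}(y)=E[e^{-yP_d}\cdot\mathbf 1\{\text{the code starts with }c\}]$. Define $m_{\nu,j}(y)$ by the same formula as $M_j$, with $F$ in place of $Y$.

Each $Y_{c,d}$ is nondecreasing in $d$, has mean $F_{c,d}(y)+O(1/n)$ for independent codes, and changes by at most $2/n$ when one code is replaced. The proof of Lemma A.4 therefore applies to each $c$. The lemma holds for $M_j$ and $m_{\nu,j}$, with both error terms multiplied by $b^j$.

**Theorem A.9 (Spiral Hashing).** *Let the code of $x$ be the base-$b$ expansion of $b^{G(x)-1}$, with $G$ fully random. For fixed $j\ge1$ and every sufficiently large set $S$ of $n$ keys,*

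$$E\,|M_j(h,S)-\bar\mu|\le2b^{1-j}+O(b^jn^{-1/3}).$$

*Proof.* The source $\nu$ has density $\rho(z)=1/(z\ln b)$ on $[1/b,1)$. Each prefix $c$ that can occur corresponds to a subinterval on which $\ln\rho$ varies by at most $b^{1-j}$. Let $z$ be any point of this subinterval. The map $\xi\mapsto\exp(-e^\xi)$ is 1-Lipschitz, so for $d\ge j$,

$$\big|F_{c,d}(n)/\nu(c)-\exp(-n\rho(z)b^{-d})\big|\le b^{1-j}.$$

For large $n$, the term of $m_{\nu,j}(n)$ that belongs to $c$, divided by $\nu(c)$, is therefore within $2b^{1-j}$ of $\mu(n\rho(z))$.

Average this over $z$ drawn from $\nu$. Then $\log_b\rho(z)$ is uniform on an interval of length one, so the mean of $\mu(n\rho(z))$ is $\bar\mu$. The split form of Lemma A.4 completes the proof. ∎

## B. Optimality Proofs

We first state the main theorem and its consequences. We then bound the range of sizes that a single window can serve, and sum this bound over all windows. At the end, we treat split caches and universal families.

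**Theorem B.1 (Optimality).** *For every $\varepsilon>0$ there is a constant $C=C(\varepsilon,b,k)$ with the following property. If $N\ge C$ and $U\ge CN$, then there is a distribution on key sets $S$, with $N\le|S|\le CN$, such that for every hash function $h$ and every $\theta$,*

$$\Pr_S[M(h,S)>\theta+\varepsilon]\le\Pr[W>\theta]+\varepsilon.$$

**Corollary B.2.** *Under the same conditions, the following hold for every hash family, with key sets of size between $N$ and $CN$.*

1. *For every $\theta$, some set $S$ has $\Pr_h[M(h,S)>\theta+\varepsilon]\le\Pr[W>\theta]+\varepsilon$.*
2. *Some set $S$ has $E_h[M(h,S)]\le\bar\mu+2\varepsilon$.*

*Proof.* Integrating Theorem B.1 over $\theta\in[0,1]$ gives $E_S[M(h,S)]\le\bar\mu+2\varepsilon$. For both parts, average over $h$ and pick a set that does not exceed the average. ∎

Together with Theorem A.6, this shows that $\Pr[W>\theta]$ is asymptotically the largest probability with which any family can guarantee concentration above $\theta$. For $b=16$ and $k=2$, equation (1) gives the following rounded values.

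| Required share $\theta$ | 0.8745 | 0.90 | 0.95 | 0.97 | 0.9747 |
|---|---|---|---|---|---|
| Best possible probability | 1 | 0.87 | 0.50 | 0.21 | 0 |

The theorem cannot be proved one size at a time. For any given $n$, a suitable fixed dilation achieves $\mu_+$. Nor is it enough to show that each window serves only a short range of sizes, because a source that branches slowly passes through more windows. We will charge each window for the entropy that it consumes.

For $0<u\le v$, let

$$w_{u,v}(y)=e^{-uy}-e^{-vy},\qquad\varphi(z)=ze^{-z}.$$

Then $F_{d+k}(y)-F_d(y)$ is the expectation of $w_{u,v}(y)$ for $u=P_{d+k}$ and $v=P_d$. The function $\varphi$ increases on $(0,1]$ and decreases on $[1,\infty)$.

**Lemma B.3 (Location).** *We have $1<y_0$ and $by_0<B$. If $b\ge8$, then $\mu_->0.8$.*

*Proof.* Recall that $B\ge b^2$. First,

$$g(b)-g(1)=(e^{-1}-e^{-b})-(e^{-1/B}-e^{-b/B})\ge e^{-1}-e^{-2}-(b-1)\varphi(b^{-2}).$$

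The last term is less than $0.2$, both for $b=2$ and for $b\ge4$, while $e^{-1}-e^{-2}>0.23$. Hence $g(b)>g(1)$, and $y_0>1$.

Second, $g(B/b)\ge e^{-1/2}-e^{-2}>e^{-1}>g(B)$, so $y_0<B/b$.

Finally, $\mu_-\ge\min(g(y),g(by))$ for every $y$, because $g$ is unimodal. For $b\ge8$ and $y=1.78$, we get $g(y)\ge e^{-y/64}-e^{-y}>0.803$ and $g(by)\ge e^{-y/8}-e^{-8y}>0.8005$. ∎

The next lemma is the central inequality. It bounds the value of a window at two distant sizes by a function that is linear in $\ln(v/u)$, so it can be averaged over an arbitrary source.

**Lemma B.4 (Two Sizes).** *Let $\mu_-\le\theta<\mu_+$ and $t=e^{\ell(\theta)}$. There are $\alpha,\beta,\lambda>0$ such that, whenever $0<u\le v$ and $y_2\ge ty_1>0$,*

$$\alpha\,w_{u,v}(y_1)+\beta\,w_{u,v}(y_2)\le(\alpha+\beta)\,\theta+\lambda\Big(\ln\frac vu-\ln B\Big).\tag{3}$$

*Proof.* The function $w_{u,v}$ is unimodal, or identically zero. Contracting $\ln y_1$ and $\ln y_2$ towards the logarithm of its mode decreases neither value, so we may assume $y_2=ty_1$. After multiplying $u$ and $v$ by $y_1$, we may assume $y_1=1$ and $y_2=t$.

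Let $p$ satisfy $g(p)=g(tp)=\theta$, and put $q=p/B$ and $s=tq$. Since $[p,tp]\subseteq[y_0,by_0]$, Lemma B.3 gives

$$q<s<1<p,\qquad 1<t\le b.$$

Define

$$\alpha=\varphi(s)-\varphi(tp),\qquad\beta=\varphi(p)-\varphi(q),\qquad a(z)=\alpha\varphi(z)+\beta\varphi(tz).$$

Both weights are positive, since $\alpha=-tp\,g'(tp)$ and $\beta=p\,g'(p)$. They are chosen so that $a(q)=a(p)$, and we let $\lambda$ be this common value.

We have $\int_u^v a(z)\,dz/z=\alpha w_{u,v}(1)+\beta w_{u,v}(t)$. For $[u,v]=[q,p]$, this equals $(\alpha+\beta)\theta$. So (3) states that the interval $[q,p]$ maximizes

$$I(u,v)=\int_u^v(a(z)-\lambda)\,\frac{dz}z.$$

The function $a$ increases on $(0,1/t]$ and decreases on $[1,\infty)$. Thus $a\le\lambda$ outside $[q,p]$, and $a\ge\lambda$ on $[1,p]$. It remains to show that trimming $[q,p]$ at either end does not help:

$$I(q,z)\ge0\quad\text{and}\quad I(z,p)\ge0\qquad\text{for all }z\in[q,p].\tag{4}$$

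**Case 1: $t\le5$.** On $(1/t,1)$, the derivative $a'(z)$ has the sign of

$$\frac{\alpha}{\beta t}-\frac{(tz-1)\,e^{-(t-1)z}}{1-z}.$$

The second fraction is increasing, because its logarithmic derivative is

$$\frac1{z-1/t}+\frac1{1-z}-(t-1)\ge\frac{4t}{t-1}-(t-1)>0.$$

So $a$ is unimodal, $a\ge\lambda$ on all of $[q,p]$, and (4) holds.

**Case 2: $t>5$.** Here $a$ may have two modes, and may fall below $\lambda$ between them. We have $b\ge8$, so $\theta>0.8$. From $g(p)=g(tp)=\theta$ we get $e^{-p}<0.2$ and $e^{-s}>0.8$. Hence

$$p>1.6,\qquad s<0.2232,\qquad\varphi(s)<0.179<\varphi(e).\tag{5}$$

The equation $g(p)=g(tp)$ can also be written as

$$e^{-p}-e^{-tp}=e^{-q}-e^{-s}.\tag{6}$$

*The first inequality of (4).* Since $a\ge\lambda$ on $[1,p]$, it suffices to treat $z\le1$. Using $\lambda=a(q)$,

$$I(q,z)=\alpha\int_q^z(\varphi(\xi)-\varphi(q))\frac{d\xi}\xi+\beta\int_s^{tz}(\varphi(\xi)-\varphi(s))\frac{d\xi}\xi.$$

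The first integral is nonnegative. As a function of $z$, the second starts at zero, rises and then falls. We therefore only need to check it at $z=1$, where it equals

$$e^{-s}\big(1-e^{s-t}-s\ln(t/s)\big).\tag{7}$$

By (6), $e^{-p}\ge(s-q)e^{-s}\ge0.64\,s$. The inequality $\ln\xi\le\xi/e$ then gives $p\le0.6/s$. Also $ts=t^2p/B\le p$. Consequently,

$$s\ln(t/s)\le s\ln(0.6/s^3)\le3\cdot0.6^{1/3}/e<0.94.$$

Since $e^{s-t}<0.01$, expression (7) is positive.

*The second inequality of (4).* For $z\in[q,e/t]$ we have $\varphi(z)\ge\varphi(q)$, and (5) gives $\varphi(tz)\ge\varphi(s)$. So $a\ge\lambda$ there, and it suffices to treat $z\ge e/t$. Let

$$D(z,p)=\int_z^p(\varphi(\xi)-\varphi(p))\frac{d\xi}\xi=e^{-z}-e^{-p}-\varphi(p)\ln\frac pz.$$

Using $\lambda=a(p)$, we have $I(z,p)=\alpha D(z,p)+\beta D(tz,tp)$. The second term is nonnegative because $tz\ge1$.

For the first term, (6) and $B\ge t^2$ give

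$$e^{-p}\le e^{-tp}+(s-q)\le\frac p{t^2}+\frac{(t-1)p}{t^2}=\frac pt.$$

Hence $z\ge e/t\ge\zeta$, where $\zeta=e^{1-p}/p$. As a function of $z\in(0,p]$, the value $D(z,p)$ rises and then falls to zero. It is therefore enough to prove that $T(p)=D(\zeta,p)$ is positive for all $p\ge1.6$.

Direct evaluation gives $T(1.6)>0.01$. Since $\ln(p/\zeta)=p-1+2\ln p$, differentiation gives

$$e^pT'(p)=e^{1-\zeta}\,\frac{p+1}{p^2}+(p-1)(p-1+2\ln p)-(p+1).$$

For $p\ge1.6$ we have $e^{1-\zeta}>1.9$. Replacing $e^{1-\zeta}$ by $1.9$ yields a convex lower bound $Q(p)$, with $Q(1.6)>0.25$ and $Q'(1.6)>0.2$. So $T'>0$ on $[1.6,\infty)$, and (4) follows. ∎

The *logarithmic measure* of a set $A\subseteq(0,\infty)$ is $\int_A dy/y$.

**Lemma B.5 (Entropy Cost).** *Let $(u,v)$ be a random pair with finitely many values, such that $0<u\le v$ and $H=E[\ln(v/u)]\le\ln B$. Let $f(y)=E[w_{u,v}(y)]$. For $\mu_-\le\theta<\mu_+$, the logarithmic measure of $\{f>\theta\}$ is at most $\ell(\theta)\,H/\ln B$.*

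*Proof.* Let $\delta=\ln B-H$ and $u'=ue^{-\delta}$, so that $E[\ln(v/u')]=\ln B$. Take $y_1\le y_2$ with $f(y_1)>\theta$ and $f(y_2)>\theta$. Since $\delta\ge0$,

$$w_{u',v}(y_1)\ge w_{u,v}(y_1),\qquad w_{u',v}(e^\delta y_2)\ge w_{u,v}(y_2).$$

Suppose that $\ln(y_2/y_1)+\delta\ge\ell(\theta)$. Apply Lemma B.4 to the pair $(u',v)$ and the sizes $y_1$ and $e^\delta y_2$, and take expectations. The left side of (3) exceeds $(\alpha+\beta)\theta$, while the right side equals it. This is a contradiction.

The logarithmic measure is thus at most $\max(0,\ell(\theta)-\delta)$. Because $\ell(\theta)\le\ln B$, this is at most $\ell(\theta)(1-\delta/\ln B)=\ell(\theta)H/\ln B$. ∎

**Lemma B.6 (All Windows).** *Let $\nu$ be any source, $N>0$, $R>1$ and $0<\varepsilon<1$. Let $y=NR^\tau$, with $\tau$ uniform in $[0,1)$. Then for every $\theta$,*

$$\Pr[m_\nu(y)>\theta+\varepsilon]\le\Pr[W>\theta]\cdot\Big(1+\frac{2\ln(2/\varepsilon)}{\ln R}\Big).$$

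*Proof.* The claim is trivial for $\theta<\mu_-$. The case $\theta\ge\mu_+$ follows by letting the threshold increase to $\mu_+$. So assume $\mu_-\le\theta<\mu_+$.

Each $d$-digit prefix has at most $B$ extensions by $k$ digits. Hence $E[P_d/P_{d+k}]\le B$, and Jensen's inequality gives $E[\ln(P_d/P_{d+k})]\le\ln B$.

To count only the entropy that matters for sizes in $[N,RN]$, let $\tilde P_d$ be the point nearest to $P_d$ in the interval

$$[c_1,c_2]=\Big[\frac{\varepsilon}{2RN},\ \frac2{\varepsilon N}\Big].$$

Let $f_d$ and $H_d$ be the quantities of Lemma B.5 for the pair $(\tilde P_{d+k},\tilde P_d)$. Clipping does not increase the ratio of the pair, so $H_d\le\ln B$.

The value $w_{u,v}(y)$ is the probability that an exponential variable with rate $y$ lies in $[u,v]$. For $y\in[N,RN]$, that variable lies outside $[c_1,c_2]$ with probability at most $yc_1+e^{-yc_2}\le\varepsilon$. Therefore

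$$F_{d+k}(y)-F_d(y)\le f_d(y)+\varepsilon.$$

So $m_\nu(y)>\theta+\varepsilon$ implies that $f_d(y)>\theta$ for some $d$.

The sum of $\ln(\tilde P_d/\tilde P_{d+k})$ telescopes along each residue class of $d$ modulo $k$. This gives

$$\sum_{d\ge0}H_d\le k\ln\frac{c_2}{c_1}=k\Big(\ln R+2\ln\frac2\varepsilon\Big).$$

By Lemma B.5 and $\ln B=k\ln b$, the union of the sets $\{f_d>\theta\}$ has logarithmic measure at most

$$\frac{\ell(\theta)}{\ln b}\Big(\ln R+2\ln\frac2\varepsilon\Big).$$

Divide by $\ln R$ and apply (1). ∎

*Proof of Theorem B.1.* We may assume $\varepsilon<1$. Choose $R$ so that $2\ln(4/\varepsilon)/\ln R\le\varepsilon/2$. Draw $y=NR^\tau$, and let $S$ be a uniformly random set of $\lceil y\rceil$ keys. This distribution does not depend on $h$. By Lemma B.6,

$$\Pr[m_{\nu_h}(y)>\theta+\varepsilon/2]\le\Pr[W>\theta]+\varepsilon/2.$$

By Lemma A.4,

$$E\,|M(h,S)-m_{\nu_h}(y)|=O(C^{-1/3}+R/C).$$

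Choose $C\ge R+1$ so large that this is at most $\varepsilon^2/4$. By Markov's inequality, $M(h,S)$ then exceeds $m_{\nu_h}(y)+\varepsilon/2$ with probability at most $\varepsilon/2$. ∎

Lemma B.6 also shows that the low points of the oscillation can be moved, but not removed.

**Corollary B.7 (Bad Sizes).** *For every $\varepsilon>0$ there is $C$ such that the following holds if $N\ge C$ and $U\ge CN$. Every hash function $h$ has a size $n\in[N,CN]$ at which a uniformly random $n$-element set satisfies $E_S[M(h,S)]\le\mu_-+\varepsilon$.*

*Proof.* For $\theta=\mu_-+\varepsilon/3$, we have $\Pr[W>\theta]<1$. Apply Lemma B.6 with error $\varepsilon/3$, and with $R$ so large that its bound is less than one. Some $y\in[N,RN]$ then has $m_{\nu_h}(y)\le\mu_-+2\varepsilon/3$. Take $n=\lceil y\rceil$ and apply Lemma A.4. ∎

The next theorem shows that the constant in Theorem A.9 is optimal.

**Theorem B.8 (Split Caches).** *For every $\varepsilon>0$ and $j\ge1$ there is $C$ such that the following holds if $N\ge C$ and $U\ge CN$. Every hash family has a set $S$ with $N\le|S|\le CN$ and $E_h[M_j(h,S)]\le\bar\mu+\varepsilon$.*

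*Proof.* Fix $h$, and let $\nu=\nu_h$. For a $j$-digit prefix $c$ with $\nu(c)>0$, let $\nu_c$ be $\nu$ conditioned on that prefix. For $d\ge j$, conditioning divides $P_d$ by $\nu(c)$. Hence

$$m_{\nu,j}(y)\le\sum_c\nu(c)\,m_{\nu_c}(y\,\nu(c)).$$

Let $y=NR^\tau$. Lemma B.6 allows any positive starting size, so it applies to $\nu_c$ with $N\nu(c)$ in place of $N$. Integrating it over $\theta$ gives $E[m_{\nu_c}(y\,\nu(c))]\le\bar\mu+\varepsilon/2$, for an $R$ that depends only on $\varepsilon$. The same bound follows for $E[m_{\nu,j}(y)]$.

Let $S$ be a uniformly random set of $\lceil y\rceil$ keys. For large $C$, the split form of Lemma A.4 adds at most $\varepsilon/2$. Average over $h$ and fix $S$. ∎

It remains to consider universal hashing. This is the stated hypothesis in [1], although the calculation there treats the codes as independent. We call a family *exactly universal* if any two distinct keys share their first $d$ digits with probability at most $b^{-d}$, for all $d$ with $b^d\le U$.

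Dilated hashing satisfies this bound up to a factor $b$. Some loss is necessary, as the following use of the leftover hash lemma argument [12] shows.

**Theorem B.9 (Universal Families).** *For every $\varepsilon>0$ there is $C$ such that the following holds if $N\ge C$ and $U\ge CN$. Every exactly universal family has a set $S$ with $N\le|S|\le CN$ and $E_h|M(h,S)-\mu_-|\le\varepsilon$.*

*Proof.* Choose $y\in[N,bN)$ with $\mu(y)=\mu_-$. For a constant $K\ge1$, choose $L$ with $Ky\le b^L<bKy$. We take $C\ge\max(y_0,b^2K)$, so that $y\ge y_0$ and $b^L\le U$.

Let $\Delta_h=\sum_c|\nu_h(c)-b^{-L}|$, where $c$ ranges over the $L$-digit strings. Two independent uniform keys coincide with probability $1/U$. Universality therefore gives $E_h\sum_c\nu_h(c)^2\le b^{-L}+1/U$. By the Cauchy–Schwarz inequality,

$$E_h[\Delta_h]\le\sqrt{b^L/U}\le b\sqrt{K/C}.$$

The value $F_d(y)$ is the sum of $ze^{-yz}$ over the probabilities $z$ of the $d$-digit prefixes. This function of $z$ is 1-Lipschitz, and shortening prefixes does not increase the $\ell_1$ distance. So $|F_d(y)-e^{-yb^{-d}}|\le\Delta_h$ for $d\le L$.

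For $d>L$, monotonicity places both quantities in $[1-1/K-\Delta_h,\,1]$. Consequently,

$$|m_{\nu_h}(y)-\mu_-|\le2\Delta_h+2/K.$$

Choose $K$ large, and then $C$ large. By Lemma A.4, a uniformly random set $S$ of $\lceil y\rceil$ keys has $E_{h,S}|M(h,S)-\mu_-|\le\varepsilon$. Some fixed $S$ then has the claimed property. ∎
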